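# A Sharp Trade-off Between Gaussian Linear and Magnitude-Only Measurements for Uniform Sparse Recovery: Polynomial-Time Decoding and a Low-Degree Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-sparse signal $\mathbf x\in\mathbb C^n$ is observed through $m_1$ linear and $m_2$ magnitude-only Gaussian measurements. We ask when an efficient, noise-robust decoder can recover every such signal from one pair of matrices. Let $k=n^{\theta+o(1)}$ and $m_2=n^{\gamma+o(1)}$ with $0<\theta<\gamma<\min(1,2\theta)$, and let $m_*$ solve

$$m_*\log\frac{m_*}{e\,k\log(n/m_2)}=k\log\frac{m_2}{k}.$$

If $m_1/m_*$ tends to a constant above $1$, a polynomial-time decoder succeeds with high probability. If it tends to a constant in $(0,1)$, we construct instances whose matrices are statistically indistinguishable from Gaussian and whose noise level is $O(1/\log n)$. On these instances, no polynomial decoder of degree $n^{2\theta-\gamma-c}$, for fixed $c>0$, asymptotically beats the zero estimate in mean squared error. For real signals and $m_2=0$, this converse holds up to $2e\,k\log(n/k)$ measurements, which is the Donoho–Tanner threshold for uniform recovery by $\ell_1$ minimization. The converse applies to low-degree decoders, not to all algorithms.

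**Index Terms:** compressed sensing; sparse phase retrieval; uniform recovery; computational thresholds; low-degree polynomials

## I. Introduction

Suppose that $\mathbf x\in\mathbb F^n$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$, has at most $k\ll n$ non-zero entries.

Compressed sensing recovers $\mathbf x$ from linear measurements. Although $2k$ generic measurements determine every such signal, known efficient decoders need more when the matrix is Gaussian. For $\mathbb F=\mathbb R$ and polynomial sparsity, $\ell_1$ minimization recovers a fixed signal from about $2k\log(n/k)$ measurements. It recovers all signals at once from about $2e\,k\log(n/k)$ measurements [1]. The second guarantee is called *uniform* recovery.

When only magnitudes are measured, $4k-2$ generic measurements determine every complex $k$-sparse signal up to a global phase [2], [3]. Here the gap is much wider. Known efficient methods for Gaussian matrices use about $k^2\log n$ measurements [4], [5] or order $n$ measurements [6], and there is low-degree evidence for a barrier at $k^2$ [7]. Specially designed matrices avoid this barrier [8].

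Akçakaya and Tarokh [9] studied a mixture of the two types, which we write with noise terms:

$$\mathbf r=\mathbf B\mathbf x+\mathbf e_1,\qquad \mathbf y=|\mathbf C\mathbf x|+\mathbf e_2,\tag{1}$$

where $\mathbf B\in\mathbb F^{m_1\times n}$ and $\mathbf C\in\mathbb F^{m_2\times n}$. Their motivation was magnetic resonance imaging, where motion corrupts the phases of some samples. For generic complex matrices and no noise, they showed that $\max(2m_1,1)+m_2\ge4k-1$ suffices to determine every $k$-sparse signal up to a global phase. In this count, two magnitudes replace one linear measurement. The result comes with no tractable decoder.

This paper studies the corresponding trade-off for efficient uniform recovery. Since the experimenter does not choose which samples lose their phase, we draw both matrices from the same ensemble, which we take to be Gaussian. For polynomially growing $k$ and $m_2$, we give a polynomial-time decoder. When $m_2$ is polynomially smaller than $\min(n,k^2)$, we prove a converse for noise-robust low-degree decoders with the same leading constant. In this range, saving a constant fraction of the linear measurements takes polynomially more than $k$ magnitudes.

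The closest earlier work that we know is by Azar and Nadler [10], on sparse classification from labeled and unlabeled samples. They screen coordinates with the labeled data and then apply a spectral method, and our decoder borrows this idea. Their signal is fixed before the data are drawn, and their upper and lower bounds do not meet. The low-degree bounds for sparse regression in [7], [11] also concern a signal independent of the matrix. Such signals cannot give hardness above $2k\log(n/k)$, where $\ell_1$ minimization already recovers them. To reach the constant $2e$, we let the signal depend on the matrix.

Our proofs use several known ideas: union bounds for restricted eigenvalues [12], spectral initialization [13], thresholded amplitude flow [5], and planting a sparse vector that the matrix shrinks [14]. We use the low-degree estimation framework of Schramm and Wein [15], in the dual form of Sohn and Wein [16].

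Section II gives the results and Section III proves them.

## II. Main Results

Let $\beta=1$ for $\mathbb F=\mathbb R$ and $\beta=2$ for $\mathbb F=\mathbb C$. Under the *Gaussian law*, the entries of $\mathbf B$ and $\mathbf C$ are independent standard Gaussians over $\mathbb F$. We fix $\theta,\gamma,\mu>0$ and let $n\to\infty$ with

$$k=n^{\theta+o(1)},\qquad \frac{\beta m_1}{2}=(\mu+o(1))\,k\log n .$$

The noise level in (1) is

$$\varepsilon=\frac{\|\mathbf e_1\|}{\sqrt{m_1}}+\frac{\|\mathbf e_2\|}{\sqrt{m_2}},$$

where the second term is omitted if $m_2=0$. For $\theta\le\gamma<1$, let $\mu_*$ be the unique positive solution of

$$\mu_*\log\frac{\mu_*}{e(1-\gamma)}=\gamma-\theta.\tag{2}$$

**Theorem 1.** *Let $0<\theta<\gamma<1$, $m_2=n^{\gamma+o(1)}$ and $\mu>\mu_*$. There are a constant $K$ and a decoder, running in time polynomial in $n$ and an iteration count $T$, with the following property. With probability $1-o(1)$ under the Gaussian law,*

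$$\|\hat{\mathbf x}-\mathbf x\|\le K\left(2^{-T}\|\mathbf x\|+\varepsilon\right)\tag{3}$$

*holds simultaneously for all $k$-sparse $\mathbf x\in\mathbb F^n$, all noise vectors and all $T$.*

For the converse, a *degree-$D$ decoder* is a map $\mathbf f(\mathbf B,\mathbf C,\mathbf r,\mathbf y)\in\mathbb F^n$ that is a polynomial of degree at most $D$ in the real and imaginary parts of the entries of $\mathbf B$ and $\mathbf C$. Its coefficients may be arbitrary measurable functions of $\mathbf r$, $\mathbf y$ and $\operatorname{Re}(\mathbf B^*\mathbf r)$. This class contains all polynomials of degree $D$ in the data.

**Theorem 2.** *Let $0<\theta\le\gamma<\min(1,2\theta)$, $0\le m_2\le n^{\gamma+o(1)}$ and $\mu<\mu_*$. Let $D\le n^{2\theta-\gamma-c}$ for a fixed $c>0$. There is a joint law $\mathbb P$ of $(\mathbf B,\mathbf C,\mathbf x,\mathbf e_1,\mathbf e_2)$, with $\mathbf x$ a $k$-sparse unit vector, such that:*

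*(a) the density $L$ of $(\mathbf B,\mathbf C)$ relative to the Gaussian law satisfies $\mathbb E L^2\to1$ under that law;*

*(b) $\mathbb E_{\mathbb P}\,\varepsilon^2\le 8/\log^2 n$;*

*(c) every degree-$D$ decoder satisfies $\mathbb E_{\mathbb P}\|\mathbf f-\mathbf x\|^2\ge1-o(1)$.*

By (a), the two laws of the matrices are $o(1)$ apart in total variation. Together with (b), this shows that any decoder with the guarantee of Theorem 1 would recover $\mathbf x$ under $\mathbb P$ with high probability. There is also a direct consequence for Gaussian matrices.

**Corollary 1.** *Under the assumptions of Theorem 2, let $\mathbf f$ be a degree-$D$ decoder and $K$ a constant. Suppose that a measurable $\Delta(\mathbf B,\mathbf C)\ge0$ satisfies $\|\mathbf f-\mathbf x\|\le\Delta+K\varepsilon$ for all $k$-sparse unit vectors and all noise vectors. Then $\mathbb E\Delta^4\ge1-o(1)$ under the Gaussian law.*

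*Proof*—Parts (b) and (c) give $\mathbb E_{\mathbb P}\Delta^2\ge1-o(1)$. Also $\mathbb E_{\mathbb P}\Delta^2=\mathbb E[L\Delta^2]\le(\mathbb EL^2\,\mathbb E\Delta^4)^{1/2}$. ∎

At $\gamma=\theta$, (2) gives $\mu_*=e(1-\theta)$. For real signals and $m_2=0$, Theorem 2 therefore excludes degree $k^{1-c}$ at every constant below the threshold $2e\,k\log(n/k)$ of [1]. As an example of the trade-off, take $k=n^{1/2}$. Then $k^{3/2}$ magnitudes lower $\mu_*$ from about $1.36$ to about $0.90$.

The curve (2) has a simple interpretation. Among all sparse unit vectors, the smallest value of $\|\mathbf B\mathbf x\|^2/m_1$ is about $\rho$, where $\mu(\rho-1-\log\rho)=1-\theta$. For such a vector, $\mathbf B^*\mathbf r$ narrows the search to about $n^{1-\mu\rho}$ coordinates. The magnitudes can finish the search once they outnumber these coordinates, that is, once $\mu\rho>1-\gamma$.

Low-degree bounds are standard evidence of computational hardness [15], [16], but they do not rule out all efficient algorithms. We make no hardness claim for exactly noiseless data, and we do not treat Fourier matrices.

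## III. Proofs of the Main Results

### A. Notation

We write $\ell=\log n$ and $I(t)=t-1-\log t$. The columns of $\mathbf B$ are $\mathbf b_i$ and the rows of $\mathbf C$ are $\mathbf c_j^*$. We set $\operatorname{ph}(t)=t/|t|$ with $\operatorname{ph}(0)=1$, and $\operatorname{dist}(\mathbf z,\mathbf x)=\min_{\zeta\in\mathbb F,\,|\zeta|=1}\|\mathbf z-\zeta\mathbf x\|$. The symbol $\circ$ denotes the entrywise product. "With high probability" means with probability $1-o(1)$.

The operator $H_k$ keeps the $k$ entries of largest magnitude. If $\mathbf a$ is $k$-sparse and $\mathbf a'-\mathbf a$ has norm at most $\eta$ on every set of $2k$ coordinates, then

$$\|H_k(\mathbf a')-\mathbf a\|\le2\eta.\tag{4}$$

Indeed, on the union of the two supports, $H_k(\mathbf a')$ is at least as close to $\mathbf a'$ as $\mathbf a$ is.

Finally,

$$\mu\, I\!\left(\frac{1-\gamma}{\mu}\right)=1-\gamma+\mu\log\frac{\mu}{e(1-\gamma)}.\tag{5}$$

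This quantity is larger than $1-\theta$ if $\mu>\mu_*$ and smaller if $0<\mu<\mu_*$.

### B. Proof of Theorem 1

Put $h=\lfloor m_2/\ell^2\rfloor$, $\bar y=\|\mathbf y\|/\sqrt{m_2}$ and $w(t)=\min(|t|,1)$. The decoder has four steps.

1. Let $J$ index the $h$ largest entries of $|\mathbf B^*\mathbf r|$.
2. Form $\mathbf Y=m_2^{-1}\sum_j w(y_j/\bar y)(\mathbf c_j\mathbf c_j^*-\mathbf I)$. Let $\mathbf q$ be a unit eigenvector for the largest eigenvalue of its $J\times J$ submatrix, padded with zeros. Let $\mathbf z$ be $H_k(\mathbf Y\mathbf q)$ rescaled to norm $\bar y$.
3. With $\hat{\mathbf z}=\mathbf z/\|\mathbf z\|$, repeat $T$ times:
$$\mathbf g=\frac1{m_2}\mathbf C^*\big[\operatorname{ph}(\mathbf C\mathbf z)\circ(\mathbf y-|\mathbf C\mathbf z|)\big],\qquad \mathbf z\leftarrow H_k\big(\mathbf z+\beta\mathbf g-(\beta-1)\hat{\mathbf z}\hat{\mathbf z}^*\mathbf g\big).$$
4. Output $\zeta\mathbf z$, where $|\zeta|=1$ minimizes $\|\zeta\mathbf B\mathbf z-\mathbf r\|$. Output $\mathbf 0$ instead if $\|\mathbf z\|>2\bar y$ or if any step is undefined.

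Every event below concerns only the matrices, so the conclusions are uniform in the signal and the noise. Until the last step, we take $\|\mathbf x\|=1$ and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small constant.

**Lemma 1.** *Fix $\Phi:\mathbb F^3\to\mathbb C$ such that, for some constant $K_\Phi$,*

$$|\Phi(t)|\le K_\Phi(1+\|t\|^2),\qquad |\Phi(t)-\Phi(t')|\le K_\Phi(1+\|t\|+\|t'\|)^2\|t-t'\|.$$

*With high probability, $m_2^{-1}\sum_j\Phi(\mathbf c_j^*\mathbf a_1,\mathbf c_j^*\mathbf a_2,\mathbf c_j^*\mathbf a_3)$ is within $o(1)$ of its mean, uniformly over $h$-sparse unit vectors $\mathbf a_1,\mathbf a_2,\mathbf a_3$.*

*Proof*—For a fixed triple, the summands are subexponential. By Bernstein's inequality, a deviation of any fixed size has probability $e^{-\Omega(m_2)}$. An $n^{-4}$-net of the triples has $e^{O(h\ell)}=e^{o(m_2)}$ points. With high probability all $\|\mathbf c_j\|\le2\sqrt n$, and then rounding to the net changes each summand, and the mean, by $o(1)$. ∎

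In particular, $\|\mathbf C\mathbf a\|=(1+o(1))\sqrt{m_2}$ for all $h$-sparse unit $\mathbf a$. Since $2k\le h$, we have $|\bar y-1|\le\varepsilon_0+o(1)$.

**1) Screening**—We show that $\|\mathbf x_J\|\ge c_0$ for a constant $c_0>0$. By (5) and continuity, there are $\gamma'\in(\theta,\gamma)$ and $\rho<1$ with

$$\mu\rho>1-\gamma',\qquad \mu I(\rho)>1-\theta.$$

Gaussian concentration and a union bound show that, with high probability, every submatrix of $\mathbf B$ with $2k$ columns has norm at most $K_0\sqrt{m_1}$, where $K_0$ depends only on $\mu$.

For a fixed unit vector $\mathbf a$, the chi-square Chernoff bound gives

$$\Pr\big(\|\mathbf B\mathbf a\|^2\le\rho m_1\big)\le e^{-\beta m_1I(\rho)/2}=e^{-(\mu I(\rho)+o(1))k\ell}.$$

Taking a $(1/\ell)$-net on each support of size $k$ gives $e^{(1-\theta+o(1))k\ell}$ points in total. Hence, with high probability,

$$\|\mathbf B\mathbf a\|^2\ge(\rho-o(1))\,m_1\quad\text{for all $k$-sparse unit }\mathbf a.\tag{6}$$

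Define $t_0$ by $\beta t_0^2/2=(1-\gamma')\ell$. For a fixed unit $\mathbf v\in\mathbb F^{m_1}$, the number of $i$ with $|\mathbf b_i^*\mathbf v|\ge t_0$ is binomial with mean at most $2n^{\gamma'}$. It reaches $h$ with probability at most $(2en^{\gamma'}/h)^h\le e^{-h}$. A $(1/n)$-net of the sphere has $e^{O(m_1\ell)}=e^{o(h)}$ points, and all $\|\mathbf b_i\|\le n$ with high probability. Thus, with high probability, every unit $\mathbf v$ has fewer than $h$ indices with $|\mathbf b_i^*\mathbf v|\ge t_0+1$.

Take $\mathbf v=\mathbf r/\|\mathbf r\|$ and split $\mathbf x$ into its parts outside and inside $J$. Then

$$\|\mathbf B\mathbf x\|-2\|\mathbf e_1\|\le|\mathbf v^*\mathbf B\mathbf x|\le(t_0+1)\sqrt k+K_0\sqrt{m_1}\,\|\mathbf x_J\|.$$

Since $kt_0^2/m_1\to(1-\gamma')/\mu$, (6) gives

$$K_0\|\mathbf x_J\|\ge\sqrt\rho-\sqrt{(1-\gamma')/\mu}-2\varepsilon_0-o(1).$$

This proves the claim, with one $c_0$ valid for all sufficiently small $\varepsilon_0$.

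**2) Initialization**—For a standard Gaussian $g$, let $\chi=\mathbb E[w(g)(|g|^2-1)]$. This is positive, being the covariance of two non-constant increasing functions of $|g|$. Rotation invariance gives

$$\mathbb E\big[w(\mathbf c^*\mathbf x)(\mathbf c\mathbf c^*-\mathbf I)\big]=\chi\,\mathbf x\mathbf x^*.$$

The weight errors $d_j=w(y_j/\bar y)-w(\mathbf c_j^*\mathbf x)$ satisfy $|d_j|\le1$ and $m_2^{-1}\sum_j|d_j|\le2\varepsilon_0+o(1)$. For every $R>0$,

$$|d_j|\,|t_2t_3|\le R|d_j|+(|t_2t_3|-R)_+ .$$

If $t_2,t_3$ are standard Gaussians with any correlation, the last term has mean at most $3/R$. Apply Lemma 1 to $w(t_1)\bar t_2t_3$, $w(t_1)$ and $(|t_2t_3|-R)_+$. Given $\delta_1>0$, choosing $R$ large and then $\varepsilon_0$ small yields

$$|\mathbf a^*(\mathbf Y/\chi-\mathbf x\mathbf x^*)\mathbf a'|\le\delta_1\quad\text{for all $h$-sparse unit }\mathbf a,\mathbf a'.$$

Comparing the Rayleigh quotients of $\mathbf q$ and $\mathbf x_J$ gives $|\mathbf q^*\mathbf x|^2\ge c_0^2-2\delta_1$. By (4), $H_k(\mathbf Y\mathbf q/\chi)$ is within $2\delta_1$ of $(\mathbf x^*\mathbf q)\mathbf x$. So for any fixed $\delta\in(0,1)$, we can choose $\delta_1$ and $\varepsilon_0$ such that the initial point satisfies

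$$\operatorname{dist}(\mathbf z,\mathbf x)\le\delta/2.\tag{7}$$

**3) Refinement**—Let $\mathbf z$ be any $k$-sparse vector satisfying (7). For this step, rotate $\mathbf x$ so that $\mathbf z^*\mathbf x\ge0$, and put $\mathbf d=\mathbf x-\mathbf z$. Then $\|\mathbf d\|=\operatorname{dist}(\mathbf z,\mathbf x)$, the number $\mathbf z^*\mathbf d$ is real, and $s=\|\mathbf d\|/\|\mathbf z\|\le\delta$.

Let $\mathbf a$ be a $2k$-sparse unit vector. The noise contributes at most $2\varepsilon$ to $|\mathbf a^*\mathbf g|$. The remaining part of $\mathbf a^*\mathbf g$ vanishes if $\mathbf d=\mathbf 0$. Otherwise it equals $\|\mathbf d\|$ times the average over $j$ of

$$\bar t_3\operatorname{ph}(t_1)\frac{|t_1+st_2|-|t_1|}{s},\qquad (t_1,t_2,t_3)=\Big(\mathbf c_j^*\hat{\mathbf z},\ \frac{\mathbf c_j^*\mathbf d}{\|\mathbf d\|},\ \mathbf c_j^*\mathbf a\Big).\tag{8}$$

Let $\phi=\bar t_3\operatorname{ph}(t_1)\operatorname{Re}(\overline{\operatorname{ph}(t_1)}\,t_2)$. Let $\phi_\delta$ be the same expression with $\operatorname{ph}(t_1)$ replaced by $t_1/\max(|t_1|,\delta)$. Writing the difference in (8) as an integral and using $|\operatorname{ph}(t+t')-\operatorname{ph}(t)|\le2|t'|/|t|$, we see that both (8) and $\phi_\delta$ differ from $\phi$ by at most

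$$\psi_\delta=2|t_2t_3|\min\Big(1,\frac{\delta(1+|t_2|)}{|t_1|}\Big).$$

The functions $\phi_\delta$ and $\psi_\delta$ satisfy the hypotheses of Lemma 1. Moreover, $\mathbb E\psi_\delta=O(\delta^{1/4})$ for any correlations. This follows from Hölder's inequality, the bound $\min(1,X)^2\le X^{1/2}$ and $\mathbb E|t_1|^{-3/4}<\infty$.

Splitting $\mathbf d$ into its components along and orthogonal to $\mathbf z$ gives

$$\|\mathbf d\|\,\mathbb E\phi=\mathbf a^*\big(\beta^{-1}\mathbf I+(1-\beta^{-1})\hat{\mathbf z}\hat{\mathbf z}^*\big)\mathbf d .$$

The inverse of this matrix is $\beta\mathbf I-(\beta-1)\hat{\mathbf z}\hat{\mathbf z}^*$. Thus, on every set of $2k$ coordinates, the argument of $H_k$ in Step 3 differs from $\mathbf x$ by at most $(O(\delta^{1/4})+o(1))\|\mathbf d\|+6\varepsilon$.

For a small absolute constant $\delta$, (4) now bounds the next error by $\|\mathbf d\|/2+12\varepsilon$. If $\varepsilon_0\le\delta/48$, then (7) persists, and after $T$ iterations

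$$E:=\operatorname{dist}(\mathbf z,\mathbf x)\le2^{-T}+24\varepsilon.$$

**4) Global phase and large noise**—By (7), $\|\mathbf z\|\le2\bar y$. Write the output as $\zeta'\mathbf z'$, where $|\zeta'|=1$ and $\|\mathbf z'-\mathbf x\|=E$. Its residual is no larger than that of $\mathbf z'$, so

$$|\zeta'-1|\,\|\mathbf B\mathbf x\|\le2K_0\sqrt{m_1}\,E+2\|\mathbf e_1\|.$$

Together with (6) and scale invariance, this proves (3) whenever $\varepsilon\le\varepsilon_0\|\mathbf x\|$. Otherwise, $\|\hat{\mathbf x}-\mathbf x\|\le2\bar y+\|\mathbf x\|\le(5/\varepsilon_0+2)\varepsilon$. ∎

### C. Proof of Theorem 2

It suffices to treat real signals and real matrices with $m=\beta m_1$ and $\beta m_2$ rows. For $\mathbb F=\mathbb C$, use the two halves of each real matrix, and of $\mathbf r$, as $\sqrt2$ times the real and imaginary parts. Combine each pair of magnitudes $y',y''$ into $((y'^2+y''^2)/2)^{1/2}$. This preserves the Gaussian law and does not increase $\varepsilon$. The real part of a degree-$D$ decoder becomes a degree-$D$ decoder for the real data.

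Note that $m=(2\mu+o(1))k\ell$. Choose $\rho\in(0,1]$ with

$$\mu\rho<1-\gamma,\qquad\mu I(\rho)<1-\theta.\tag{9}$$

If $\mu<1-\gamma$, take $\rho=1$. Otherwise (5) shows that $\rho$ slightly below $(1-\gamma)/\mu$ works. Put $\tau=1/\ell$ and $\kappa=1-\tau^2$.

**1) The planted law**—Choose $k$ disjoint blocks of $N=\lfloor n/k\rfloor$ coordinates. Independently in each block, give $\mathbf x$ one entry $\pm k^{-1/2}$, with uniform position and sign. Let $S$ be the support and $\mathbf P_S$ the projection onto its coordinates. Draw an independent uniform unit vector $\mathbf v\in\mathbb R^m$ and set $\mathbf r=\sqrt{\rho m}\,\mathbf v$.

Define an orthogonal projection on $m\times n$ matrices by

$$\Pi\mathbf B=\mathbf v\mathbf v^T\mathbf B\mathbf P_S+(\mathbf I-\mathbf v\mathbf v^T)\mathbf B\mathbf x\mathbf x^T.$$

Given $(\mathbf x,\mathbf v)$, let $\mathbf B$ be a standard Gaussian matrix conditioned on

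$$\mathbf Z:=\sqrt\kappa\,\Pi\mathbf B+\tau\boldsymbol\Xi=\mathbf r\mathbf x^T,\tag{10}$$

where $\boldsymbol\Xi$ is an independent standard Gaussian on the range of $\Pi$. Explicitly, complete $\mathbf v$ to an orthonormal basis $\mathbf v,\mathbf v_2,\dots,\mathbf v_m$. The following are then independent:

- the entries of $\mathbf u=\mathbf B^T\mathbf v$, which are $\mathcal N(\sqrt{\kappa\rho m}\,x_i,\tau^2)$ on $S$ and $\mathcal N(0,1)$ elsewhere;
- the vectors $\mathbf B^T\mathbf v_j\sim\mathcal N(\mathbf 0,\mathbf I-\kappa\mathbf x\mathbf x^T)$, for $j\ge2$.

Finally, draw independent standard Gaussian $\mathbf C$ and $\boldsymbol\xi$, and set $\mathbf y=|\sqrt\kappa\,\mathbf C\mathbf x+\tau\boldsymbol\xi|$. Define $\mathbf e_1,\mathbf e_2$ by (1).

Given $(\mathbf x,\mathbf v)$, we have $\mathbf B\mathbf x\sim\mathcal N(\sqrt\kappa\,\mathbf r,\tau^2\mathbf I)$. Hence each of the two terms of $\varepsilon$ has second moment at most $(1-\sqrt\kappa)^2+\tau^2\le2\tau^2$. This proves (b).

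**2) The matrices look Gaussian**—We need one elementary inequality.

**Lemma 2.** *For $a,b\in(-1,1)$ and $\rho\in(0,1]$,*

$$\log\frac{1-b^2}{1-a^2}+2\rho\,\frac{ab-a^2}{1-a^2}\le|a|\,I(\rho).$$

*Proof*—Changing both signs, assume $a\ge0$. The left side equals $2I(\rho)-I(t_+)-I(t_-)$, where $t_\pm=\rho(1\pm b)/(1\pm a)$. Put $\sigma_0=1/\rho-1$ and $\sigma=(1-a/2)\sigma_0$. Applying $I(t)\ge\log(1+z)-zt$ with $z=\sigma(1\pm a)$ gives

$$I(t_+)+I(t_-)\ge\log\big(1+2\sigma+(1-a^2)\sigma^2\big)-2\sigma\rho.$$

Since $(1+a)(1-a/2)\ge1$, the argument of the logarithm is at least

$$1+(2-a)\sigma_0+\tfrac12(2-a)(1-a)\sigma_0^2\ \ge\ (1+\sigma_0)^{2-a},$$

where the last step is Taylor's theorem. Therefore $I(t_+)+I(t_-)\ge(2-a)I(\rho)$. ∎

The matrix $\mathbf C$ is Gaussian and independent of $\mathbf B$, so $L$ is the average of the densities $L_{\mathbf x,\mathbf v}(\mathbf B)$. Take an independent copy $(\mathbf x',\mathbf v')$ and put

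$$a=\kappa\langle\mathbf x,\mathbf x'\rangle,\qquad b=\langle\mathbf v,\mathbf v'\rangle,\qquad s=|S\cap S'|.$$

Then $s\sim\operatorname{Bin}(k,1/N)$ and $|a|\le s/k$, while $b$ is independent of $(a,s)$.

Form $\mathbf Z,\mathbf Z'$ as in (10), from one unconditioned Gaussian matrix and independent noises. By Bayes' rule, $\mathbb E_{\mathbf B}[L_{\mathbf x,\mathbf v}L_{\mathbf x',\mathbf v'}]$ is their joint density divided by the product of their marginal densities, evaluated at $(\mathbf r\mathbf x^T,\mathbf r'\mathbf x'^T)$. We bound the exponent and the determinant in this ratio separately.

The quadratic form in a Gaussian density can only decrease on passing to a linear image. The image $(\mathbf Z\mathbf x,\mathbf Z'\mathbf x')$ has standard marginals, cross-covariance $a\mathbf I$ and value $(\mathbf r,\mathbf r')$. So the exponent in the ratio is at most

$$\rho m-\rho m\frac{1-ab}{1-a^2}=\rho m\frac{ab-a^2}{1-a^2}.$$

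The determinant factor is $\prod_i(1-\kappa^2\sigma_i^2)^{-1/2}$, where $\sigma_i$ are the singular values of $\Pi\Pi'$. Both projections preserve the space of matrices whose columns are orthogonal to $\mathbf v$ and $\mathbf v'$. On this space, $m-2$ singular values equal $|\langle\mathbf x,\mathbf x'\rangle|$ and the rest vanish. On its orthogonal complement,

$$\sum_i\sigma_i^2=\operatorname{tr}\Pi\Pi'=sb^2+2(1-b^2)\frac sk+b^2\langle\mathbf x,\mathbf x'\rangle^2\le kb^2+\frac{3s}k.$$

Convexity gives $-\log(1-\kappa^2t)\le t\log(1/\tau^2)$ for $t\in[0,1]$. Altogether,

$$\mathbb EL^2\le\mathbb E\big[F\,\tau^{-kb^2-3s/k}\big],\qquad F=(1-a^2)^{-m/2}\exp\Big(\rho m\frac{ab-a^2}{1-a^2}\Big).\tag{11}$$

Fix a small constant $\delta\in(0,1/2)$ and split (11) into two parts.

*Large overlap, $s>\delta k$.* The power of $\tau$ is $e^{o(k\ell)}$. The density of $b$ is at most $\sqrt m\,(1-b^2)^{(m-3)/2}$, and $F^{1/m}\le e/\tau$. By Lemma 2,

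$$(1-b^2)^{(m-3)/2}F=\big[(1-b^2)^{m/2}F\big]^{1-3/m}F^{3/m}\le(e/\tau)^3e^{m|a|I(\rho)/2}.$$

A given value of $s$ has probability at most $2^kN^{-s}$. Its contribution to (11) is therefore at most

$$\exp\big((\mu I(\rho)-(1-\theta))\,s\ell+o(k\ell)\big).$$

By (9), the sum over $s>\delta k$ tends to zero.

*Small overlap, $s\le\delta k$.* Here the integrand in (11) is at most $e^X$, where

$$X=ma^2+\tfrac43m|ab|+(kb^2+3s/k)\log(1/\tau).$$

We have $\mathbb E\,ma^2\le m/(kN)\to0$, $\mathbb E\,mb^2=1$, $\mathbb Es/k=1/N$ and $k\log(1/\tau)=o(m)$. Thus $X\to0$ in probability. It remains to bound $\mathbb E[e^{2X};s\le\delta k]$. For large $n$,

$$2X\le18ma^2+\tfrac14mb^2+6(s/k)\log(1/\tau).$$

Comparison with Gaussian moments gives $\mathbb Ee^{mb^2/4}\le\sqrt2$, and the binomial generating function gives $\mathbb E\tau^{-12s/k}\to1$. For $0<t\le\delta$, put $z=80mt/k$. If $\delta$ is small, then $z\le\frac12\log N$, and Chernoff's bound gives

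$$\Pr(|a|\ge t)\le2\exp\Big(-zkt+\frac kN(\cosh z-1)\Big)\le2e^{-72mt^2}.$$

Hence $\mathbb E[e^{36ma^2};|a|\le\delta]\le3$. By Cauchy–Schwarz, $\mathbb E[e^{2X};s\le\delta k]$ is bounded. Uniform integrability now bounds the small-overlap contribution by $1+o(1)$. Since $\mathbb EL^2\ge1$, this proves (a).

**3) A bound on low-degree correlation**—The next lemma will be applied after conditioning on $(\mathbf r,\mathbf y,\mathbf u)$.

**Lemma 3.** *Let $\mathbf x=\sum_{b=1}^k\mathbf x^{(b)}$, where the $\mathbf x^{(b)}$ are independent and each has a single non-zero entry $\pm k^{-1/2}$, located in block $b$. Put $p_i=\Pr(x_i\ne0)$ and $Q=\sum_ip_i^2$. Let $s_1,\dots,s_M$ be independent uniform signs, independent of $\mathbf x$, and fix numbers $|a_j|\le A$, where $A\ge1$. Given $\mathbf x$ and the signs, let $\mathbf W$ have independent rows with laws $\mathcal N(s_ja_j\mathbf x,\mathbf I-\kappa\mathbf x\mathbf x^T)$. Suppose that*

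$$\eta:=\frac{(M+k)(Q+D+1)}{k^2}\le\Big(\frac{\tau^2}{5000A^2}\Big)^2.$$

*Then every polynomial map $\mathbf f$ of degree at most $D$ satisfies*

$$\big(\mathbb E\langle\mathbf x,\mathbf f(\mathbf W)\rangle\big)^2\le\frac{50Q}{k}\,\mathbb E\|\mathbf f(\mathbf W)\|^2.$$

*Proof*—Let $\omega=(\mathbf x^{(1)},\dots,\mathbf x^{(k)},s_1,\dots,s_M)$. Its independent components are indexed by blocks and rows, which we call *sites*. For a matrix $\boldsymbol\Lambda$ of variables with rows $\boldsymbol\lambda_j$,

$$\mathbb E\big[e^{\langle\boldsymbol\Lambda,\mathbf W\rangle}\mid\omega\big]=e^{\|\boldsymbol\Lambda\|_F^2/2+\Psi},\qquad \Psi=\sum_j\Big(s_ja_j\langle\boldsymbol\lambda_j,\mathbf x\rangle-\frac\kappa2\langle\boldsymbol\lambda_j,\mathbf x\rangle^2\Big).$$

*Duality.* Suppose that a vector-valued polynomial $\mathbf G=\sum_\alpha\mathbf g_\alpha(\omega)\boldsymbol\Lambda^\alpha$ satisfies

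$$\mathbb E[\mathbf xe^\Psi]=\mathbb E[\mathbf Ge^\Psi]\quad\text{up to degree $D$ in }\boldsymbol\Lambda.\tag{12}$$

Multiplying by $e^{\|\boldsymbol\Lambda\|_F^2/2}$ and comparing Taylor coefficients gives

$$\mathbb E\langle\mathbf x,\mathbf f(\mathbf W)\rangle=\mathbb E\sum_\alpha\langle\mathbf g_\alpha,\partial^\alpha\mathbf f(\mathbf W)\rangle.$$

Given $\omega$, the covariance of $\mathbf W$ is at least $\tau^2\mathbf I$. So $\mathbf W$ has an independent summand equal to $\tau$ times a standard Gaussian matrix. Gaussian integration by parts and Bessel's inequality, applied to the Hermite polynomials of that matrix, give

$$\sum_\alpha\frac{\tau^{2|\alpha|}}{\alpha!}\big\|\mathbb E[\partial^\alpha\mathbf f\mid\omega]\big\|^2\le\mathbb E\big[\|\mathbf f\|^2\mid\omega\big].$$

By Cauchy–Schwarz, it suffices to solve (12) with

$$\|\mathbf G\|_\tau^2:=\sum_\alpha\alpha!\,\tau^{-2|\alpha|}\|\mathbf g_\alpha\|^2\le50Q/k\quad\text{for every }\omega.$$

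*Construction.* Write $\Psi=\sum_e\psi_e$ as a sum of *interactions* of two types:

- $s_ja_j\langle\boldsymbol\lambda_j,\mathbf x^{(b)}\rangle$, whose sites are row $j$ and block $b$;
- $-\frac\kappa2\langle\boldsymbol\lambda_j,\mathbf x^{(b)}\rangle\langle\boldsymbol\lambda_j,\mathbf x^{(b')}\rangle$, whose sites are $b$ and $b'$. The pair is ordered, and $b=b'$ is allowed.

Let $\omega'$ be an independent copy of $\omega$, and let $\mathcal S_v$ exchange the two copies at site $v$. This exchange preserves their joint law. Hence, for every polynomial $\mathbf F$ in $\boldsymbol\Lambda$ with coefficients depending on $(\omega,\omega')$,

$$\mathbb E[\mathbf Fe^\Psi]=\mathbb E\Big[(\mathcal S_v\mathbf F)\Big(\prod_{e\ni v}e^{\mathcal S_v\psi_e}\,e^{-\psi_e}\Big)e^\Psi\Big].\tag{13}$$

For each root block $b_0$, start with the term $\mathbf x^{(b_0)}$ and declare $b_0$ *waiting*. Whenever a term has a waiting site, apply (13) at its first waiting site in a fixed order. Expand the product into powers of interactions, and discard terms of degree above $D$. In each resulting term, that site is now *done*. Every site of a newly inserted interaction that is not done becomes waiting.

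Each site is processed at most once along a branch, so the procedure ends. Let $\mathbf G$ be the sum of all final terms over all roots, averaged over $\omega'$. Then (12) holds.

For a final term, let $\nu_{jb}$ be its degree in the variables of row $j$ and block $b$. Put $d_j=\sum_b\nu_{jb}$, $d=\sum_jd_j$ and $\nu_j!=\prod_b\nu_{jb}!$. Let $V$ consist of $b_0$ and all blocks that occur. The construction has three properties.

(i) The bipartite multigraph $\nu$, on $V$ and the rows that occur, is connected.

(ii) The factor in which a site first occurs ends up containing its primed copy. Indeed, the site is exchanged exactly once after it first occurs. In particular, if some $d_j=1$, the term contains $s_j'$ exactly once and averages to zero. We may therefore assume that every non-zero $d_j$ is at least $2$.

(iii) Given the root, a final term is determined by how often each interaction was inserted, at each of its at most two sites, in each of the two forms in (13). Its multiplier is, up to sign, the reciprocal of the product of the factorials of these counts.

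*Norm for a fixed multigraph.* Include the constants $a_j$ and $\kappa/2$ in the multiplier of a term. By (iii), the sum of the absolute multipliers for given $(b_0,\nu)$ is at most the coefficient of $\prod t_{jb}^{\nu_{jb}}$ in

$$\prod_j\exp\Big(4A\sum_bt_{jb}+2\Big(\sum_bt_{jb}\Big)^2\Big).$$

This coefficient is $\prod_j\mathbb E(4A+2g)^{d_j}/\nu_j!$, where $g\sim\mathcal N(0,1)$. Moreover,

$$\big(\mathbb E(4A+2g)^{d_j}\big)^2\le(36A^2d_j)^{d_j}\le(100A^2)^{d_j}d_j!\,.$$

Now remove the multiplier from one term and average over $\omega'$, keeping $\omega$ fixed. The result is a sum over the primed positions $(i_b)_{b\in V}$. Each summand is a coordinate vector times a monomial $\boldsymbol\Lambda^\alpha$, with $\alpha!\le\prod_j\nu_j!$ and with coefficient at most $k^{-(d+1)/2}\prod_{b\in V}p_{i_b}$ in magnitude. By (ii), different choices of positions give different pairs of coordinate and monomial. These summands are therefore orthogonal for $\|\cdot\|_\tau$.

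Let $Q_b$ be the sum of $p_i^2$ over block $b$. The triangle inequality over the terms with given $(b_0,\nu)$ yields

$$\|\mathbf G_{b_0,\nu}\|_\tau^2\le\frac1k\Big(\frac{100A^2}{\tau^2k}\Big)^d\prod_{b\in V}Q_b\prod_j\frac{d_j!}{\nu_j!}.\tag{14}$$

Parts with different $(b_0,\nu)$ are also orthogonal, so it remains to sum (14).

*Counting.* The last product in (14) counts the ways to give each row $j$ a word of length $d_j$ in which block $b$ appears $\nu_{jb}$ times. We encode such a system of words by breadth-first search from $b_0$. On visiting a block, list in increasing order the unlisted rows whose words contain it, and read those words from left to right.

Mark each letter as the first occurrence of the current block in its word, a new block, or another occurrence of a block already seen. Two further marks end a word and end a visit. If $r$ rows occur, then $r\le d/2$ and $|V|\le d-r+1$. The string of marks thus has length at most $2d+1$, and there are at most $5^{2d+2}$ such strings.

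The system is determined by this string, the $r$ row labels, and the $d-r$ letters of the second and third kinds. Each row label has at most $M$ choices. A new block contributes total weight at most $\sum_bQ_b=Q$, and a block already seen has at most $D+1$ choices. For a fixed string, the sum of $k^{-d}\prod_{b\in V}Q_b$ is therefore at most

$$Q_{b_0}\Big(\frac{M(Q+D+1)}{k^2}\Big)^{r}\Big(\frac{Q+D+1}{k}\Big)^{d-2r}\le Q_{b_0}\,\eta^{d/2}.$$

Summing over strings, degrees and roots gives

$$\|\mathbf G\|_\tau^2\le\frac{25Q}{k}\sum_{d\ge0}\Big(\frac{2500A^2\sqrt\eta}{\tau^2}\Big)^d\le\frac{50Q}{k}.\qquad∎$$

**4) Conclusion**—Condition on $(\mathbf r,\mathbf y,\mathbf u)$, which fixes the coefficients of the decoder. Let the rows of $\mathbf W$ be the vectors $\mathbf B^T\mathbf v_j$ for $j\ge2$, together with the rows of $\mathbf C$. The decoder is now a polynomial of degree at most $D$ in $\mathbf W$.

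The vector $\sqrt\kappa\,\mathbf C\mathbf x+\tau\boldsymbol\xi$ is standard Gaussian and independent of $(\mathbf x,\mathbf r,\mathbf B)$. Its signs $s_j$ thus remain independent and uniform after conditioning. Given these signs and $\mathbf x$,

$$\mathbf c_j\sim\mathcal N(s_j\sqrt\kappa\,y_j\mathbf x,\ \mathbf I-\kappa\mathbf x\mathbf x^T).$$

So $\mathbf W$ has the form required by Lemma 3, with $a_j=0$ and dummy signs for the rows from $\mathbf B$. We have $M+k\le n^{\gamma+o(1)}$, and with high probability we may take $A=\ell$.

The blocks of $\mathbf x$ remain independent after conditioning. For $i$ in block $b$,

$$p_i=\frac{\mathcal L(u_i)}{\sum_{i'\in b}\mathcal L(u_{i'})},$$

where $\mathcal L$ is the density of the equal mixture of $\mathcal N(\pm\sqrt{\kappa\rho m/k},\tau^2)$ relative to $\mathcal N(0,1)$. Maximizing the exponent of each component gives

$$\mathcal L\le H:=\tau^{-1}e^{\rho m/(2k)}=n^{\mu\rho+o(1)}.$$

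Under $\mathbb P$, the $N-1$ entries of a block outside $S$ contribute independent terms in $[0,H]$ with mean one. By Chernoff's bound, their sum is below $(N-1)/2$ with probability at most $e^{-(N-1)/(8H)}$. By (9), $N/H$ grows polynomially in $n$. Hence, with high probability, all $p_i\le4H/N$, and

$$Q\le4kH/N=n^{2\theta-1+\mu\rho+o(1)}.$$

On this event,

$$\eta\le n^{\gamma-1+\mu\rho+o(1)}+(D+1)\,n^{\gamma-2\theta+o(1)}.$$

This is polynomially small, by (9) and the assumptions on $D$ and $\gamma$. Since $A/\tau=\ell^2$, Lemma 3 applies for large $n$. Expanding the square and minimizing over the norm of $\mathbf f$ gives

$$\mathbb E_{\mathbb P}\big[\|\mathbf f-\mathbf x\|^2\mid\mathbf r,\mathbf y,\mathbf u\big]\ge1-50Q/k=1-o(1).$$

The excluded event has probability $o(1)$ and does not depend on $\mathbf f$. Averaging proves (c). ∎
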